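# Sharp Limits on Separation and Stubbornness in $k$-Partite Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks whose agents split into $k\ge3$ clusters, with cooperation inside the clusters and antagonism between them. De Pasquale and Valcher showed that, under a homogeneity assumption and a close friendship assumption, the agents' stubbornness can be tuned so that each cluster reaches a common decision. For unweighted graphs with $N$ agents that satisfy their assumptions, we determine how far apart these decisions can be kept, and how much stubbornness is needed, in the worst case. We construct graphs on which every tuning that achieves consensus drives all clusters but two to within $O(kN^{-3/2})$ of zero, relative to the largest decision, and gives some agent a stubbornness of order at least $N^2$. Explicit designs match these bounds. The worst-case relative separation between decisions is $1$ for $k=3$, and has order $k^{-1}N^{-3/2}$ for $4\le k\le N^{1/4}$. If every cluster is connected, it has order $N^{-6/5}$ for each fixed $k\ge4$. The worst-case stubbornness has order $N^2$ for $3\le k\le\sqrt N/2$.

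## I. Introduction

When a network contains antagonistic relationships, one expects its agents to settle on several different opinions. Altafini [1] proved that a connected network made of two hostile factions polarizes into two opposite decisions under a DeGroot-type law. Networks with more factions, which are clustered in the sense of Davis [4], call for a different law, since Altafini's law drives all opinions to zero unless the graph is structurally balanced.

De Pasquale and Valcher proposed such a law, first for three clusters [5] and then for any number $k$ [6]. They leave the interaction weights unchanged and tune only the weight that each agent gives to its own opinion, called its stubbornness. Their main result [6, Theorem 4] assumes homogeneity of trust and a close friendship property. It provides a tuning that achieves *$k$-partite consensus*, meaning that each cluster converges to a common decision. The decisions are not required to be distinct, and the stubbornness coefficients are only specified as sufficiently large. For complete unweighted graphs much more is true [6, Theorem 7]: coefficients smaller than $2N$ suffice, and the possible limits form a space of dimension $k-1$ that contains evenly spaced decisions.

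Further conditions for three clusters are given in [7]. Cluster consensus on signed digraphs is analysed in [8], and transitions between consensus, clustering and polarization caused by changing the edge weights are studied in [11]. To our knowledge, neither the distance between the decisions nor the necessary stubbornness has been quantified for general graphs in the setting of [6].

The aim of this paper is to determine how much of the complete-graph behaviour survives under the general assumptions of [6]. We measure separation by the smallest gap between two decisions, divided by the largest modulus of a decision. For unweighted graphs with at most $N$ agents that satisfy those assumptions, the best tuning on the worst graph gives the following values.

| Quantity | Range | Worst case |
|---|---|---|
| Separation | $k=3$ | $1$ |
| Separation | $4\le k\le N^{1/4}$ | $\Theta(k^{-1}N^{-3/2})$ |
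| Separation, all clusters connected | fixed $k\ge4$ | $\Theta(N^{-6/5})$ |
| Largest stubbornness | $3\le k\le\sqrt N/2$ | $\Theta(N^2)$ |

Thus, at any fixed precision, the assumptions of [6] guarantee only three distinguishable decisions in a large network, however many clusters it has. The impossibility results allow each agent its own stubbornness. The matching designs use one coefficient per cluster, as in [6].

Several of our tools are known. Lemma 1 is the classical ground state representation of a discrete Schrödinger operator. It leads to a Laplacian with some negative weights, and we control these weights through the positive ones in the spirit of the effective resistance tests of [3], [12]. The invariance of cluster-constant vectors under an equitable partition is standard (see [10]), and the use of Schur complements follows [6]. Our contribution consists of the extremal graphs and the matching estimates.

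Section II states the problem and Section III collects preliminary results. Section IV presents the main construction, and Section V the matching designs. Section VI treats connected clusters, and Section VII concludes. A technical lemma is proved in the Appendix.

**Notation.** We write $[a,b]$ for an integer interval, $t_+=\max\{t,0\}$, and $\mathbf 1$ for a vector of ones. Graphs are undirected and have no loops. A signed graph is *unweighted* if its adjacency matrix has entries in $\{0,1,-1\}$. The endpoints of a positive edge are *friends*, and those of a negative edge are *enemies*. Two agents are *familiar* if they coincide or are joined by a path of positive edges. For a symmetric matrix $K$ and a vector $f$, we set
$$E_K(f)=\sum_{u<v}K_{uv}(f_u-f_v)^2 .$$

## II. Separation and stubbornness: Problem statement

Let $\mathcal G$ be a signed graph on $N$ agents with adjacency matrix $\mathcal A$. The opinions evolve according to
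$$\dot x=-\mathcal Mx,\qquad \mathcal M=\mathcal D-\mathcal A, \tag{1}$$
where $\mathcal D$ is the diagonal matrix of stubbornness coefficients. The three assumptions of [6] are the following.

**Assumption 1.** [Connectedness and clustering] The graph is connected, and its vertices are partitioned into $k\ge3$ clusters $\mathcal V_i$ of sizes $n_i\ge1$. Edges inside a cluster are positive, and edges between clusters are negative.

**Assumption 2.** [Homogeneity] Each block $\mathcal A_{i,j}$ of $\mathcal A$ has constant row sums, denoted by $c_{ij}$.

**Assumption 3.** [Close friendship] There are distinct indices $i_1,\dots,i_{k-1}$ with the following property. For $h\in\{i_2,\dots,i_{k-1}\}$, any two distinct agents of $\mathcal V_h$ are either friends, or have enemies in $\mathcal V_{i_1}$ that are familiar to each other.

We call $\mathcal D$ *admissible* if (1) reaches $k$-partite consensus. By [6, Lemma 1], this holds if and only if $\mathcal M$ is positive semidefinite and singular, and every vector in its kernel is constant on each cluster. We call $\mathcal D$ *cluster-wise* if it has a single value $\delta_i$ on each $\mathcal V_i$.

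A *profile* of an admissible $\mathcal D$ is a nonzero $\alpha\in\mathbb R^k$ such that
$$z=[\alpha_1\mathbf 1_{n_1}^\top,\dots,\alpha_k\mathbf 1_{n_k}^\top]^\top \tag{2}$$
lies in $\ker\mathcal M$. The profiles describe exactly the nonzero limits of (1). If the kernel has dimension one, almost every initial condition produces the same profile up to a nonzero factor. Define
$$\operatorname{sep}(\alpha)=\frac{\min_{i\ne j}|\alpha_i-\alpha_j|}{\max_i|\alpha_i|},\qquad
\operatorname{sep}(\mathcal G)=\sup_{\mathcal D,\alpha}\operatorname{sep}(\alpha),\qquad
\operatorname{stub}(\mathcal G)=\inf_{\mathcal D}\max_u\mathcal D_{uu},$$
where $\mathcal D$ ranges over all admissible matrices and $\alpha$ over their profiles. We want the worst values of $\operatorname{sep}(\mathcal G)$ and $\operatorname{stub}(\mathcal G)$.

Graphs are unweighted from now on, except in Example 1. That example shows that with arbitrary weights the separation has no positive lower bound in terms of $N$ and $k$ when $k\ge4$.

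## III. Separation and stubbornness: Preliminary results

Let Assumptions 1 and 2 hold. For $i\ne j$, the number of edges between $\mathcal V_i$ and $\mathcal V_j$ is $W_{ij}=n_i|c_{ij}|=n_j|c_{ji}|$. The two clusters are *hostile* if $W_{ij}>0$, and then
$$\max\{n_i,n_j\}\le W_{ij}\le n_in_j .$$
For $f\in\mathbb R^N$, let $E_i(f)$ be the sum of $(f_u-f_v)^2$ over the edges inside $\mathcal V_i$. Let $E_{ij}(f)$ be the same sum over the edges between $\mathcal V_i$ and $\mathcal V_j$. We omit the argument $f$ when it is clear.

**Lemma 1.** *Suppose $\mathcal Mz=0$, with $z$ as in (2). If $x_u=z_uf_u$ for all $u$, then*
$$x^\top\mathcal Mx=\sum_{u<v}\mathcal A_{uv}z_uz_v(f_u-f_v)^2=\sum_i\alpha_i^2E_i-\sum_{i<j}\alpha_i\alpha_jE_{ij}. \tag{3}$$
*The first equality also holds for weighted graphs.*

*Proof.* Substitute $\mathcal D_{uu}z_u=\sum_v\mathcal A_{uv}z_v$ into $x^\top\mathcal Dx-x^\top\mathcal Ax$ and collect the terms of each edge. ∎

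The next example shows the basic obstruction. Its test vector changes sign between the two sheets of a double cover, as in the spectral theory of 2-lifts [2].

**Example 1.** Let $\mathcal V_i=\{i^+,i^-\}$ consist of two friends joined with weight $w>0$. Join $i^+$ to $j^-$ with weight $-1$ whenever $i\ne j$. Assumptions 1–3 hold. Given a profile $\alpha$, set $x_{i^\pm}=\pm|\alpha_i|$. By Lemma 1,
$$0\le x^\top\mathcal Mx=4w\sum_i\alpha_i^2-8\sum_{i<j}(\alpha_i\alpha_j)_+ .$$
Among any three nonzero decisions, two have the same sign. So the third largest $|\alpha_i|$ is at most $\sqrt{wk/2}\,\max_i|\alpha_i|$. For $k\ge4$, it follows that $\operatorname{sep}(\mathcal G)\to0$ as $w\to0$.

We now prepare the estimates used in the designs. For $\mu\in\mathbb R$, put
$$\|f-\mu\|_i^2=\frac1{n_i}\sum_{u\in\mathcal V_i}(f_u-\mu)^2 .$$
If $\mathcal V_i$ and $\mathcal V_j$ are hostile, each endpoint of a uniformly chosen edge between them is uniform in its cluster. The triangle inequality therefore gives
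$$\big|\,\|f-\mu\|_i-\|f-\mu\|_j\big|\le\sqrt{E_{ij}/W_{ij}}\le\|f-\mu\|_i+\|f-\mu\|_j. \tag{4}$$
Also, any numbers $t_1,\dots,t_c$ satisfy $\sum_{a<b}(t_a-t_b)^2=c\min_t\sum_a(t_a-t)^2$. Suppose $\mathcal V_1$ and $\mathcal V_2$ are hostile. Applying this identity to the enemies in $\mathcal V_1$ of each $v\in\mathcal V_2$ gives
$$E_{\mathcal A_{1,2}\mathcal A_{2,1}}(f|_{\mathcal V_1})\le|c_{21}|\,E_{12}(f). \tag{5}$$
Equality holds if each such $f_v$ is the mean of $f$ over the enemies of $v$ in $\mathcal V_1$.

Let $\omega=\omega(f)$ be the largest value of $|f_u-f_v|$ over familiar agents $u,v\in\mathcal V_1$. The Cauchy–Schwarz inequality along a path gives
$$\omega^2\le NE_1. \tag{6}$$
Our designs use Assumption 3 only through the following lemma.

**Lemma 2.** *Under Assumptions 1–3, the clusters can be numbered so that $\mathcal V_1$ and $\mathcal V_2$ are hostile and every $f\in\mathbb R^N$ satisfies*
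$$\min_\mu\|f-\mu\|_1^2\le53\left(\omega^2+E_{12}/n_2\right). \tag{7}$$

*Proof.* If some cluster is connected, call it $\mathcal V_1$ and let $\mathcal V_2$ be any cluster hostile to it. The left side of (7) is then at most $\omega^2$.

Otherwise, take $\mathcal V_1=\mathcal V_{i_1}$ and $\mathcal V_2=\mathcal V_{i_2}$. Since $\mathcal V_2$ contains two agents who are not friends, these clusters are hostile. The graph induced on $\mathcal V_2$ is disconnected and regular, of degree $d$ say. Two friends in $\mathcal V_2$ have at least $n_2-2d$ common non-friends in $\mathcal V_2$. They also have at least $d+1$, namely the members of another component. Hence they have at least $n_2/3$.

For $u\in\mathcal V_2$, let $e_u\ge0$ be the square root of $\sum_r(f_u-f_r)^2$, where $r$ ranges over the enemies of $u$ in $\mathcal V_1$. Put $e=\sqrt{E_{12}/n_2}$, so that $e^2$ is the mean of the $e_u^2$. By Assumption 3, distinct agents $u,u'\in\mathcal V_2$ who are not friends satisfy
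$$|f_u-f_{u'}|\le e_u+e_{u'}+\omega .$$
Choose $v\in\mathcal V_2$ with $e_v\le e$, and set $\mu=f_v$. If $u$ is a friend of $v$, they have a common non-friend $w$ with $e_w\le\sqrt3\,e$. So every $u\in\mathcal V_2$ satisfies
$$|f_u-\mu|\le e_u+(1+2\sqrt3)e+2\omega .$$
Thus $\|f-\mu\|_2\le(2+2\sqrt3)e+2\omega$. By (4) and $W_{12}\ge n_2$, we get $\|f-\mu\|_1\le7e+2\omega$. The Cauchy–Schwarz inequality now gives (7). ∎

## IV. $k$-partite consensus: Graphs on which the decisions collapse

Fix integers $k\ge3$ and $r\ge1$, and put $m=(k-1)r$. We define a graph $\mathcal G_{k,r}$ in which each cluster is divided into $2m$ blocks, indexed by $t\in[0,2m-1]$. Set $\chi_u=1$ if $u$ lies in a block with $t<m$, and $\chi_u=-1$ otherwise.

- The cluster $\mathcal V_1=[0,2m^2-1]$ is a cycle of positive edges, in the natural order. Its block $t$ is $[tm,tm+m-1]$.
- For $j\ge2$, the cluster $\mathcal V_j$ has blocks of size $r$ and no internal edges.
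- For $j\ge2$, an agent of $\mathcal V_1$ and an agent of $\mathcal V_j$ are enemies exactly when their blocks have the same index.
- For $2\le j<l$, agents $u\in\mathcal V_j$ and $v\in\mathcal V_l$ are enemies exactly when $\chi_u\ne\chi_v$.

This graph has $N=4m^2$ agents. For distinct $j,l\ge2$,
$$c_{11}=2,\quad c_{1j}=-r,\quad c_{j1}=-m,\quad c_{jj}=0,\quad c_{jl}=-mr,$$
so $W_{1j}=2m^2r$ and $W_{jl}=2m^2r^2$. Assumptions 1 and 2 hold, and Assumption 3 holds with $i_1=1$.

**Theorem 3.** *Let $\mathcal D$ be any admissible matrix for $\mathcal G_{k,r}$. Then:*

*i) The kernel of $\mathcal M$ has dimension one, and every profile has $\alpha_1\ne0$.*

*ii) There is a set $J$ of $k-2$ indices such that every profile satisfies*
$$\sum_{j\in J}|\alpha_j|\le88\,(k-1)N^{-3/2}|\alpha_1| .$$

*iii) Some agent has $\mathcal D_{uu}>N^2/640$.*

*Consequently, $\operatorname{sep}(\mathcal G_{k,r})\le1056\,k^{-1}N^{-3/2}$ for $k\ge4$.*

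*Proof.* We use two test vectors. A step function bounds the decisions that have the sign of $\alpha_1$. A sine wave then bounds all but one of the others.

i) Let $\alpha$ be a profile. Define $x_u=|\alpha_1|\chi_u$ on $\mathcal V_1$, and $x_u=-|\alpha_j|\chi_u$ on $\mathcal V_j$ for $j\ge2$. Then $x_u=z_uf_u$, where $f$ equals $\chi$ or $-\chi$ on each cluster, so $E_1=8$.

Every edge between $\mathcal V_i$ and $\mathcal V_j$ has $x_ux_v=-|\alpha_i\alpha_j|$. Hence $(f_u-f_v)^2$ equals $4$ on these edges if $\alpha_i\alpha_j>0$, and $0$ if $\alpha_i\alpha_j<0$. The vector $x$ is nonzero and has zero mean on each cluster, so it is not in $\ker\mathcal M$. By (3),
$$0<x^\top\mathcal Mx=8\alpha_1^2-4\sum_{i<j}W_{ij}(\alpha_i\alpha_j)_+ . \tag{8}$$
Thus $\alpha_1\ne0$ for every profile, which forces the kernel to have dimension one.

ii) Normalize $\alpha_1=1$, and put
$$\eta=\frac1{m^2r}=8(k-1)N^{-3/2},\qquad P=\sum_{j\ge2}(\alpha_j)_+,\qquad S=\sum_{j\ge2}(-\alpha_j)_+ .$$
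Inequality (8) gives $P<\eta$. Choose $j^*\ge2$ maximizing $(-\alpha_j)_+$, and set $T=S-(-\alpha_{j^*})_+$ and $J=[2,k]\setminus\{j^*\}$. The squares of the negative decisions sum to at most $S(S-T)$. Therefore
$$\sum_{2\le j<l}\alpha_j\alpha_l\ge\tfrac12ST-PS. \tag{9}$$

Now take $f_u=\sin(\pi u/m^2)$ on $\mathcal V_1$. On block $t$ of every other cluster, take $f_u=\sin(\pi(t+\frac12)/m)$. The arguments of the sine differ by $\pi/m^2$ (modulo $2\pi$) along each edge of the cycle, and by at most $\pi/(2m)$ along each edge leaving $\mathcal V_1$. So
$$E_1\le2\pi^2/m^2,\qquad E_{1j}=E_{12}\le\pi^2r/2\quad(j\ge2).$$
On an edge between $\mathcal V_j$ and $\mathcal V_l$ with $2\le j<l$, the values of $f$ have opposite signs, so $(f_u-f_v)^2\ge f_u^2+f_v^2$. Since $m\ge2$, the mean of $f^2$ on each of these clusters is $1/2$. Hence
$$E_{jl}=E_{23}\ge2m^2r^2 .$$
Expression (3) is nonnegative, so
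$$E_{23}\sum_{2\le j<l}\alpha_j\alpha_l\le E_1+SE_{12}.$$
Combining this with (9) and $P<\eta$ gives
$$\tfrac12ST\le\pi^2\eta^2+(\pi^2/4+1)\eta S .$$
If $T>10\eta$, then $S>10\eta$. Dividing by $S/2$ then gives $T\le(\pi^2/5+\pi^2/2+2)\eta<9\eta$, a contradiction. Therefore
$$\sum_{j\in J}|\alpha_j|\le T+P\le11\eta, \tag{10}$$
which proves ii).

iii) Let $\delta=\max_u\mathcal D_{uu}$, which is nonnegative because $\mathcal M$ is positive semidefinite. Let $U=\bigcup_{j\in J}\mathcal V_j$, so that $|U|=2mr(k-2)\ge m^2$. Let $y$ equal $-\chi$ on $U$ and $0$ elsewhere, and let $x$ be the vector from part i).

Every edge inside $U$ has $\mathcal A_{uv}y_uy_v=1$, so $y^\top\mathcal My\le\delta|U|$. For $u\in U$ and each neighbour $v$ of $u$, we have $\mathcal A_{uv}y_ux_v=|z_v|$. Exactly $m$ of these neighbours lie in $\mathcal V_1$. Using (10),
$$-y^\top\mathcal Mx\ge m|U|-\delta\cdot2mr\cdot11\eta=m|U|-22\delta/m .$$
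By (8), $x^\top\mathcal Mx\le8$. The Cauchy–Schwarz inequality for $\mathcal M$ thus gives $|y^\top\mathcal Mx|\le\sqrt{8\delta|U|}$. Dividing by $m|U|$ and using $|U|\ge m^2$, we obtain
$$1\le22\,\delta/m^4+\sqrt{8\delta/m^4}.$$
This fails if $\delta\le m^4/40=N^2/640$, which proves iii).

Finally, let $k\ge4$ and let $g$ be the smallest gap between two decisions. Among the decisions indexed by $J$, pair the smallest with the largest, the second smallest with the second largest, and so on. This gives
$$\sum_{j\in J}|\alpha_j|\ge g\left\lfloor(k-2)^2/4\right\rfloor\ge g\,k(k-1)/12 .$$
The bound on the separation now follows from ii). ∎

**Remark 4.** The collapse also affects the nonlinear model $\dot x=-\mathcal M\mathbf h(x)$ of [6], with $\mathcal D$ admissible, because its equilibria satisfy $\mathbf h(x^*)\in\ker\mathcal M$. For $\mathbf h=\tanh$ on $\mathcal G_{k,r}$, every equilibrium has $|\tanh x_u^*|\le88(k-1)N^{-3/2}$ outside two clusters.

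## V. $k$-partite consensus: Designs of optimal order

To separate the decisions, we choose the profile first and derive the stubbornness from it.

**Theorem 5.** *Every unweighted graph satisfying Assumptions 1–3 has a cluster-wise admissible $\mathcal D$ for which $\ker\mathcal M$ has dimension one and the profiles satisfy*
$$\operatorname{sep}(\alpha)\ge\frac1{800\,kN(\sqrt N+k^2)} .$$

*Proof.* Number the clusters as in Lemma 2. The hostile pairs form a connected graph $H$ on $[1,k]$. Start from $R=\{1\}$, and repeatedly add an index at distance exactly two from $R$, until there is none. The final set $R$ is independent in $H$. The edges of $H$ that meet $R$ form a connected spanning subgraph $H'$. (Thus $R$ is a weakly connected dominating set in the sense of [9].)

Let $\nu:[1,k]\to[0,k-1]$ be a bijection that lists the clusters by nonincreasing size. For a parameter $\theta\in(0,1]$, define
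$$\alpha_i=1+\frac{\nu(i)}k\quad(i\in R),\qquad \alpha_j=-\theta\left(\frac1{n_j}+\frac{\nu(j)}N\right)\quad(j\notin R).$$
These numbers are nonzero, have modulus at most $2$, and differ pairwise by at least $\theta/N$. Thus $\operatorname{sep}(\alpha)\ge\theta/(2N)$. Moreover,
$$\sum_{j\notin R}n_j|\alpha_j|\le2k\theta. \tag{11}$$

Set $\delta_i=\sum_jc_{ij}\alpha_j/\alpha_i$, so that $\mathcal Mz=0$. Every $x\in\mathbb R^N$ can be written as $x_u=z_uf_u$. By (3), $x^\top\mathcal Mx=Q_+-Q_-$, where
$$Q_+=\sum_i\alpha_i^2E_i+\sum_{\{i,j\}\in H'}|\alpha_i\alpha_j|E_{ij},\qquad
Q_-=\sum_{\substack{j<l\\ j,l\notin R}}\alpha_j\alpha_lE_{jl}.$$
For an edge $\{i,j\}$ of $H'$ with $i\in R$, we have
$$E_{ij}/W_{ij}\le E_{ij}/n_j\le|\alpha_i\alpha_j|E_{ij}/\theta. \tag{12}$$

Suppose that a constant $\Lambda$ satisfies
$$\min_\mu\|f-\mu\|_1^2\le\Lambda Q_+\quad\text{for all }f, \tag{13}$$
and let $\mu$ attain the minimum. Apply (4), (12) and the Cauchy–Schwarz inequality along a path of $H'$ from $1$ to $j$. This gives
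$$\|f-\mu\|_j\le\left(\sqrt\Lambda+\sqrt{k/\theta}\right)\sqrt{Q_+}\quad\text{for all }j. \tag{14}$$
By (4), it follows that $E_{jl}\le8W_{jl}(\Lambda+k/\theta)Q_+$. Put $p=\max_{j\ne l}W_{jl}/(n_jn_l)\le1$. Then (11) gives
$$Q_-\le\beta Q_+,\qquad\beta=16k^2\theta^2p\,(\Lambda+k/\theta). \tag{15}$$
If $\beta<1$, then $\mathcal M$ is positive semidefinite. In that case $x^\top\mathcal Mx=0$ implies $Q_+=0$, so $f$ is constant by (14). Hence $\ker\mathcal M$ is spanned by $z$, and $\mathcal D$ is admissible.

It remains to choose $\Lambda$ and $\theta$. The pair $\{1,2\}$ is an edge of $H'$. By (6), (7) and (12), condition (13) holds with $\Lambda=53(N+1/\theta)$. For $\theta=1/\big(400k(\sqrt N+k^2)\big)$, we obtain
$$\beta\le848k^2\theta^2N+16k^2(53+k)\theta\le\frac{848}{400^2}+\frac{53+k}{25k}<1 .$$
The bound $\operatorname{sep}(\alpha)\ge\theta/(2N)$ completes the proof. ∎

A different design keeps the stubbornness small. It assigns the same coefficient, depending only on $N$, to all clusters but two.

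**Theorem 6.** *Every unweighted graph satisfying Assumptions 1–3 has a cluster-wise admissible $\mathcal D$ whose entries are at most $1000N^2$.*

*Proof.* Number the clusters as in Lemma 2, and write
$$\mathcal M=\begin{bmatrix}\delta_1I-\mathcal A_{1,1}&B\\ B^\top&D'-A'\end{bmatrix},$$
where $B$ has entries in $\{0,1\}$. Put
$$L=1000N^2,\qquad W=\sum_{j\ge2}W_{1j},\qquad\tau=W/L .$$
Since $W\le N^2/4$, we have $\tau\le1/4000$. Choose $\delta_2=W_{12}/\tau\le L$, and $\delta_j=L$ for $j\ge3$. Then
$$\operatorname{tr}D'^{-1}\le\tau+N/L\le\tfrac12,\qquad\sum_{j\ge2}W_{1j}/\delta_j\le2\tau. \tag{16}$$

The entries of $A'$ have modulus at most one, so $D'^{-1/2}A'D'^{-1/2}$ has Frobenius norm at most $1/2$. Hence $D'-A'$ is positive definite, and
$$(D'-A')^{-1}=D'^{-1}+D'^{-1}YD'^{-1},\qquad Y=\sum_{t\ge0}A'(D'^{-1}A')^t .$$
By (16), the entries of the $t$-th summand have modulus at most $2^{-t}$, so those of $Y$ have modulus at most $2$. The Schur complement of $D'-A'$ in $\mathcal M$ is
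$$\mathcal S=\delta_1I-\mathcal A_{1,1}-K-Z,\qquad K=BD'^{-1}B^\top,\quad Z=BD'^{-1}YD'^{-1}B^\top .$$
By (16), each row of $BD'^{-1}$ sums to at most $2\tau/n_1$. Thus $0\le K_{uv}\le2\tau/n_1$ and $|Z_{uv}|\le8\tau^2/n_1^2$.

By Assumption 2, all the factors of $K$ and $Z$ map cluster-constant vectors to cluster-constant vectors. So $K$ and $Z$ have constant row sums, and we can choose $\delta_1$ with $\mathcal S\mathbf 1=0$. This choice satisfies $\delta_1\le N+2\tau+8\tau^2\le L$. For $f\in\mathbb R^{n_1}$, put $Q=E_1+E_K$ and $V=\min_\mu\|f-\mu\|_1^2$. Since $\sum_{u<v}(f_u-f_v)^2=n_1^2V$,
$$f^\top\mathcal Sf=Q+E_Z\ge Q-8\tau^2V. \tag{17}$$

We bound $V$ through the two terms of (7). Extend $f$ to $\mathcal V_2$ so that equality holds in (5). Entrywise, $K\ge\mathcal A_{1,2}\mathcal A_{2,1}/\delta_2$. Therefore
$$Q\ge|c_{21}|E_{12}/\delta_2=\tau E_{12}/n_2 .$$
Also $K\ge K_0:=BB^\top/L$ entrywise. The entries of $K_0$ are at most $\tau/n_1$, so its constant row sum $s$ is at most $1$. On the other hand,
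$$s=\frac{\|B^\top\mathbf 1\|^2}{n_1L}\ge\frac{W^2}{N^2L}=1000\,\tau^2 .$$
Lemma 10 in the Appendix, applied to $K_0$ and the graph induced on $\mathcal V_1$, gives
$$\omega^2\le60\,\tau s^{-3/2}Q\le60\cdot1000^{-3/2}\tau^{-2}Q .$$
Substituting both estimates in (7), we get
$$8\tau^2V\le424\left(60\cdot1000^{-3/2}+\tau\right)Q\le0.92\,Q .$$
By (17), $f^\top\mathcal Sf\ge0.08\,Q$. The last display also shows that $Q=0$ only if $f$ is constant on $\mathcal V_1$. So $\mathcal S$ is positive semidefinite, with kernel spanned by $\mathbf 1$.

Consequently $\mathcal M$ is positive semidefinite. Its kernel is spanned by the vector with blocks $\mathbf 1$ and $-(D'-A')^{-1}B^\top\mathbf 1$, which is constant on each cluster. ∎

Theorem 3 leaves room for three distinguishable decisions. Three can always be obtained.

**Proposition 7.** *Let an unweighted graph satisfy Assumptions 1–3, with clusters numbered as in Lemma 2. Then $(1,-1,0,\dots,0)$ is a limit of profiles of cluster-wise admissible matrices. In particular, $\operatorname{sep}(\mathcal G)=1$ if $k=3$.*

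*Proof.* Consider the subgraph induced on $\mathcal V_1\cup\mathcal V_2$. By (7), the indicator of any of its components is constant on $\mathcal V_1$. Every agent of $\mathcal V_2$ has an enemy in $\mathcal V_1$, so this subgraph is connected.

Set $\delta_j=L>N$ for $j\ge3$. The principal block of $\mathcal M$ on these clusters is positive definite, and its inverse tends to zero as $L\to\infty$. Its Schur complement preserves cluster-constant vectors. So we can choose $\delta_1,\delta_2$ such that the Schur complement annihilates $[\mathbf 1^\top,-\mathbf 1^\top]^\top$.

As $L\to\infty$, the Schur complement tends to the signed Laplacian of the subgraph. After a change of sign on $\mathcal V_2$, this is the ordinary Laplacian of a connected graph. Hence, for large $L$, the second smallest eigenvalue of the Schur complement is positive, and its smallest eigenvalue is zero. Then $\mathcal D$ is admissible, and its profile with $\alpha_1=1$ tends to $(1,-1,0,\dots,0)$.

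For the last claim, note that $\operatorname{sep}(\alpha)\le1$ for every nonzero $\alpha\in\mathbb R^3$. ∎

**Corollary 8.** *Consider the unweighted graphs with $k$ clusters and at most $N$ agents that satisfy Assumptions 1–3. Up to absolute constant factors:*

*i) the smallest value of $\operatorname{sep}(\mathcal G)$ is $k^{-1}N^{-3/2}$, for $4\le k\le N^{1/4}$;*

*ii) the largest value of $\operatorname{stub}(\mathcal G)$ is $N^2$, for $3\le k\le\sqrt N/2$.*

*Proof.* In both ranges $4(k-1)^2\le N$. Take the largest $r$ with $4(k-1)^2r^2\le N$. Then $\mathcal G_{k,r}$ has between $N/4$ and $N$ agents, and Theorem 3 gives one side of each estimate. Theorems 5 and 6 give the other side. ∎

## VI. $k$-partite consensus for multi-agent systems with connected clusters

In $\mathcal G_{k,r}$ only one cluster has internal edges, which Assumption 3 permits. Requiring every cluster to be connected does not prevent the collapse, but it changes the exponent from $3/2$ to $6/5$.

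**Theorem 9.** *i) Let an unweighted graph satisfy Assumptions 1 and 2 and have connected clusters. Then it has a cluster-wise admissible $\mathcal D$ for which $\ker\mathcal M$ has dimension one and the profiles satisfy $\operatorname{sep}(\alpha)\ge1/(64k^3N^{6/5})$.*

*ii) For all integers $k\ge3$ and $m\ge2$, there is an unweighted graph with $N=2km^5$ agents and $k$ connected clusters that satisfies Assumptions 1–3 and has the following property. In every profile of every admissible $\mathcal D$, all but at most two entries satisfy*
$$|\alpha_j|\le2k^2(2k/N)^{6/5}\max_i|\alpha_i| .$$

*Hence, for fixed $k\ge4$, the smallest separation among unweighted graphs with at most $N$ agents that satisfy Assumptions 1–3 and have connected clusters is $\Theta(N^{-6/5})$.*

*Proof.* i) The proof of Theorem 5, up to the criterion $\beta<1$, works for any numbering of the clusters and does not use Assumption 3. Number the clusters so that $W_{12}=pn_1n_2$, and put
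$$K=\theta\,\mathcal A_{1,2}\mathcal A_{2,1}/W_{12}.$$
This nonnegative matrix has row sums $\theta p\le1$ and entries at most $\theta/n_1$. By (5) and (12),
$$E_1+E_K\le E_1+\theta E_{12}/n_2\le Q_+ .$$
Lemma 10 gives $\omega^2\le60\,\theta^{-1/2}p^{-3/2}Q_+$, while (6) gives $\omega^2\le NQ_+$. Take the geometric mean of these two bounds, with weights $2/3$ and $1/3$. Since $\mathcal V_1$ is connected, this shows that (13) holds with
$$\Lambda=16\,p^{-1}(N/\theta)^{1/3}.$$
For $\theta=1/(32k^3N^{1/5})$, formula (15) gives
$$\beta\le256k^2\theta^{5/3}N^{1/3}+16k^3\theta\le k^{-3}+\tfrac12<1 .$$
The design is therefore admissible, with separation at least $\theta/(2N)$.

ii) Put $n=2m^5$, and let each cluster be a copy of the cycle on $\mathbb Z_n$, with positive edges. Agents at positions $u$ and $v$ in different clusters are enemies exactly when
$$u-v\equiv m^5+t\pmod n\quad\text{for some }t\in[-m^2,m^2].$$
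This relation is symmetric, and each agent has $2m^2+1$ enemies in each other cluster. Assumptions 1–3 hold, with $i_1=1$.

Let $\alpha$ be a profile. Choose signs $s_i\in\{\pm1\}$ with $s_i\alpha_i=|\alpha_i|$, and put $\varphi=\pi/m^5$. Apply (3) to the two vectors that equal $s_i\cos(\varphi u)$ and $s_i\sin(\varphi u)$ on $\mathcal V_i$, and add the results. Up to its coefficient, each edge contributes the squared distance between two points of the unit circle. With $\gamma=\varphi^2m^4=\pi^2/m^6$, this squared distance is:

- at most $\varphi^2$ on an edge inside a cluster;
- at most $\gamma$ on an edge between clusters with $\alpha_i\alpha_j<0$;
- at least $4-\gamma\ge3$ on an edge between clusters with $\alpha_i\alpha_j>0$.

The total is nonnegative. Dividing by $n(2m^2+1)$ gives
$$3\sum_{i<j}(\alpha_i\alpha_j)_+\le\frac{\pi^2}{m^6}\sum_{i<j}|\alpha_i\alpha_j|+\frac{\pi^2}{2m^{12}}\sum_i\alpha_i^2 .$$
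Normalize the three largest moduli as $1\ge a_2\ge a_3$, and suppose $a_3>0$. Two of the corresponding decisions have the same sign, so
$$3a_2a_3\le5k^2a_2m^{-6}+5km^{-12}.$$
Since $a_2\ge a_3$, the number $b=a_3m^6$ satisfies $3b\le5k^2+5k/b$. This implies $b\le2k^2$, which proves ii).

For $k\ge4$, at least two decisions obey this bound, so the separation is at most $4k^2(2k/N)^{6/5}$. Consecutive sizes $2km^5$ have bounded ratio. Together with i), this gives the last claim. ∎

## VII. Conclusions

Homogeneity and close friendship guarantee agreement inside every cluster, but in large unweighted networks they guarantee only three well separated decisions. For each fixed $k\ge4$, the worst-case separation has order $N^{-3/2}$, or $N^{-6/5}$ when the clusters are connected. For each fixed $k\ge3$, the worst-case stubbornness has order $N^2$. A single family of graphs shows that none of the three stronger properties of complete graphs extends to the general setting of [6]: a consensus space of dimension $k-1$, evenly spaced decisions, and linear stubbornness.

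Our designs optimize separation and stubbornness separately. We have not determined whether one design attains both optimal orders, nor the worst-case separation when $k$ is much larger than $N^{1/4}$.

## Appendix

The following lemma improves the path bound (6) when the graph is supplemented by many weak edges.

**Lemma 10.** *Let $\Gamma$ be the adjacency matrix of an unsigned, unweighted graph on $n$ vertices. Let $K$ be a symmetric nonnegative $n\times n$ matrix with all entries at most $\kappa$ and all row sums equal to $s\in(0,1]$. If $a$ and $b$ lie in the same component of the graph, then every $f\in\mathbb R^n$ satisfies*
$$(f_a-f_b)^2\le60\,n\kappa s^{-3/2}\big(E_\Gamma(f)+E_K(f)\big).$$

*Proof.* Put $c=s/\kappa\le n$, so that the claimed constant is $60n/(c\sqrt s)$. If $c<2$, the claim follows from the path bound $(f_a-f_b)^2\le nE_\Gamma$. So assume $c\ge2$ and $f_a<f_b$.

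List the values of $f$ between $f_a$ and $f_b$, with multiplicity, as $f_a=g_0\le\dots\le g_q=f_b$. Each positive gap $g_{i+1}-g_i$ is crossed by an edge of a path from $a$ to $b$. The squared difference along an edge is at least the sum of the squares of the gaps it crosses. Hence
$$E_\Gamma\ge\sum_i(g_{i+1}-g_i)^2 .$$
Group the gaps into runs of $\lfloor c/2\rfloor$ consecutive gaps, the last run possibly shorter. There are at most $4n/c+1\le5n/c$ runs.

Consider a run that covers a real interval of length $h>0$. Let $\ell$ be the number of vertices whose values lie in the closed middle third of this interval. The middle third is covered by $\ell+1$ gaps of the run, and their squares sum to at least $(h/3)^2/(\ell+1)$.

At most $c/2$ vertices have values in the interior of the interval. So each of the $\ell$ vertices has total $K$-weight at least $s-\kappa c/2=s/2$ towards vertices whose values differ from its own by at least $h/3$. Its row therefore contributes at least $(s/4)(h/3)^2$ to
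$$E_K=\tfrac12\sum_u\sum_vK_{uv}(f_u-f_v)^2 .$$

Different runs use different gaps and different rows. Moreover, by the arithmetic–geometric mean inequality and $s\le1$,
$$\frac1{\ell+1}+\frac{s\ell}4\ge\sqrt s-\frac s4\ge\frac34\sqrt s .$$
The lengths $h$ of the runs sum to $f_b-f_a$. Summing over the runs and applying the Cauchy–Schwarz inequality, we conclude that
$$E_\Gamma+E_K\ge\frac{\sqrt s}{12}\sum h^2\ge\frac{c\sqrt s}{60n}(f_b-f_a)^2 .\qquad∎$$

## References

[1] C. Altafini. Consensus problems on networks with antagonistic interactions. *IEEE Transactions on Automatic Control*, 58(4):935–946, 2013.

[2] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5):495–519, 2006.

[3] W. Chen, J. Liu, Y. Chen, S. Z. Khong, D. Wang, T. Başar, L. Qiu, and K. H. Johansson. Characterizing the positive semidefiniteness of signed Laplacians via effective resistances. *IEEE Conference on Decision and Control*, 2016.

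[4] J. A. Davis. Clustering and structural balance in graphs. *Human Relations*, 20(2):181–187, 1967.

[5] G. De Pasquale and M. E. Valcher. Consensus problems on clustered networks. *IEEE Conference on Decision and Control*, 2020.

[6] G. De Pasquale and M. E. Valcher. Consensus for clusters of agents with cooperative and antagonistic relationships. arXiv:2008.12398, 2020; journal version in *Automatica*, 2022. Statement numbers refer to the arXiv version.

[7] G. De Pasquale and M. E. Valcher. Tripartite and sign consensus for clustering balanced social networks. *American Control Conference*, 2021.

[8] Ü. Develer, O. Cihan, and M. Akar. Cluster consensus with first and higher-order antagonistic interaction dynamics. *Neurocomputing*, 529:33–47, 2023.

[9] J. E. Dunbar, J. W. Grossman, J. H. Hattingh, S. T. Hedetniemi, and A. A. McRae. On weakly connected domination in graphs. *Discrete Mathematics*, 167/168:261–269, 1997.

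[10] M. T. Schaub, N. O'Clery, Y. N. Billeh, J.-C. Delvenne, R. Lambiotte, and M. Barahona. Graph partitions and cluster synchronization in networks of oscillators. *Chaos*, 26:094821, 2016.

[11] V. Thota, A. Saxena, T. Tripathy, and V. Srivastava. Adaptive collective decision-making in signed networks. arXiv:2611.27147, 2026.

[12] D. Zelazo and M. Bürger. On the definiteness of the weighted Laplacian and its connection to effective resistance. *IEEE Conference on Decision and Control*, pages 2895–2900, 2014.
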